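# A short convergence proof for the greedy double subspaces coordinate descent method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy double subspaces coordinate descent method of Jin and Li solves linear least-squares problems with two active columns per iteration. In this paper, we show that its convergence theorem follows from a single use of Bessel's inequality, applied to the greedily selected column. The proof evaluates neither the direction nor the size of a step, and one inequality covers both the initial step and the later ones. The hypotheses and the convergence factors are unchanged.

**Keywords:** coordinate descent method, greedy rule, least-squares problem, Bessel's inequality

## 1. Introduction

Given $b\in\mathbb R^m$ and a matrix $A\in\mathbb R^{m\times n}$ of full column rank whose columns $A_{(1)},\dots,A_{(n)}$ have unit length, consider the least-squares problem

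$$x_*:=\arg\min_{x\in\mathbb R^n}\|b-Ax\|^2. \tag{1.1}$$

The coordinate descent method approaches $x_*$ by changing one unknown at a time:

$$x_{k+1}=x_k+A_{(j_k)}^T(b-Ax_k)\,e_{j_k},\qquad k=0,1,2,\dots \tag{1.2}$$

Leventhal and Lewis [1] analyzed a random choice of $j_k$. Nutini et al. [2, 3] analyzed greedy choices for (1.2) and for the Kaczmarz method, and expressed the rate of the latter through a Hoffman-like constant. For coherent systems, Needell and Ward [4] used Gram–Schmidt orthogonalization to project onto two hyperplanes at once. In 2022, Jin and Li [5] combined this construction with a greedy rule in the greedy double subspaces coordinate descent (GDSCD) method. They proved that the guaranteed decrease per step improves by the factor $1/(1-\widetilde\mu_k^2)$, where $\widetilde\mu_k$ is the inner product of the two active columns.

The same factor occurs in several closely related methods. Wang et al. [6, 7] obtained it from a line search along an oblique direction. He, Wang and Dong [8] and Su et al. [9] obtained it by substituting an optimal inertial parameter into a quadratic. An analogous factor appears in the energy identity for orthogonal matching pursuit [10]. These arguments, like that of [5], calculate the step explicitly.

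Here we avoid that calculation. The step is orthogonal to the previously selected column, so we can apply Bessel's inequality to the new column with respect to these two vectors. The resulting inequality is the theorem. The projection description of the step and the orthogonality relations are known [4–7, 9]. Our contribution is this way of deducing the rate from them.

The remaining sections are arranged in the following way. Section 2 fixes the notation. Section 3 recalls the method, proves the theorem and compares the proof with the earlier ones. Section 4 evaluates the bounds on an example, and Section 5 concludes.

## 2. Notation and preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $s^{(j)}$ for the $j$th entry of a vector $s$, and $e_j$ for the $j$th coordinate vector. We set $\|x\|_{A^TA}=\|Ax\|$. The range and the smallest singular value of $A$ are $\mathcal R(A)$ and $\sigma_{\min}(A)$. The solution $x_*=A^\dagger b$ satisfies the normal equation $A^TAx_*=A^Tb$, whether or not $Ax=b$ is consistent.

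The Hoffman-like constant of [3], for the matrix $A^T$, is

$$\sigma=\sigma(A^T,\infty):=\min_{0\ne z\in\mathcal R(A)}\frac{\|A^Tz\|_\infty}{\|z\|}\ \ge\ \frac{\sigma_{\min}(A)}{\sqrt n}>0. \tag{2.1}$$

The lower bound holds because $\sqrt n\,\|A^Tz\|_\infty\ge\|A^Tz\|\ge\sigma_{\min}(A)\|z\|$ on $\mathcal R(A)$.

We use Bessel's inequality for two vectors. If $c$ is a unit vector or zero, and $d\neq0$ is orthogonal to $c$, then every vector $a$ satisfies

$$\langle a,c\rangle^2+\frac{\langle a,d\rangle^2}{\|d\|^2}\le\|a\|^2. \tag{2.2}$$

Indeed, the left side is the squared length of the orthogonal projection of $a$ onto $\operatorname{span}\{c,d\}$.

## 3. The greedy double subspaces coordinate descent method

Let $s_k=A^T(b-Ax_k)$. Each iteration pairs the column selected greedily from $s_k$ with the column selected one iteration earlier. Ties may be broken arbitrarily. If $s_k=0$, then $x_k=x_*$ and the method stops.

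> **Algorithm 1.** The GDSCD method [5]
>
> **Input:** $A$, $b$, $x_0$.
>
> 1. Choose $j_{0_1}\in\arg\max_j|s_0^{(j)}|$ and set $x_1=x_0+s_0^{(j_{0_1})}e_{j_{0_1}}$.
> 2. For $k=1,2,\dots$, choose $j_{k_1}\in\arg\max_j|s_k^{(j)}|$, put $j_{k_2}=j_{(k-1)_1}$, and compute
>
> $$\widetilde\mu_k=\langle A_{(j_{k_1})},A_{(j_{k_2})}\rangle,\qquad \widetilde y_k=x_k+s_k^{(j_{k_1})}e_{j_{k_1}},$$
>
> $$w_k=\frac{e_{j_{k_2}}-\widetilde\mu_ke_{j_{k_1}}}{\sqrt{1-\widetilde\mu_k^2}},\qquad \widetilde v_k=Aw_k,\qquad \widetilde\beta_k=\widetilde v_k^Tb,$$
>
> $$x_{k+1}=\widetilde y_k+\big(\widetilde\beta_k-\widetilde v_k^TA\widetilde y_k\big)w_k.$$

The convergence result of Jin and Li is the following.

**Theorem 1** ([5, Theorem 1]). *For every $x_0\in\mathbb R^n$, the iterates of Algorithm 1 converge linearly to $x_*=A^\dagger b$. More precisely,*

$$\|x_*-x_1\|_{A^TA}^2\le\big(1-\sigma(A^T,\infty)^2\big)\|x_*-x_0\|_{A^TA}^2$$

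*and*

$$\|x_*-x_{k+1}\|_{A^TA}^2\le\Big(1-\frac{\sigma(A^T,\infty)^2}{1-\widetilde\mu_k^2}\Big)\|x_*-x_k\|_{A^TA}^2,\qquad k=1,2,\dots$$

**Proof.** Put $z_k=A(x_*-x_k)$ and $a_k=A_{(j_{k_1})}$, with $a_{-1}=0$ and $\widetilde\mu_0=0$. The normal equation gives $s_k=A^Tz_k$ and $\widetilde\beta_k=\widetilde v_k^TAx_*$. As long as $x_k\ne x_*$, the greedy rule and (2.1) therefore yield

$$|\langle a_k,z_k\rangle|\ge\sigma\|z_k\|>0, \tag{3.1}$$

and the updates read

$$z_1=(I-a_0a_0^T)z_0,\qquad z_{k+1}=(I-\widetilde v_k\widetilde v_k^T)(I-a_ka_k^T)z_k\quad(k\ge1).$$

Here $a_k,\widetilde v_k$ is the orthonormal Gram–Schmidt basis of $\operatorname{span}\{a_k,a_{k-1}\}$. So for every $k\ge0$ the step $d_k=z_k-z_{k+1}$ is the orthogonal projection of $z_k$ onto this span, and

$$z_{k+1}\perp a_k,\ a_{k-1},\ d_k. \tag{3.2}$$

In particular, $a_{k-1}$ is orthogonal to both $z_k$ and $z_{k+1}$, hence to $d_k$. Also $\langle a_k,d_k\rangle=\langle a_k,z_k\rangle\ne0$. Bessel's inequality (2.2) for $(a,c,d)=(a_k,a_{k-1},d_k)$, followed by (3.1) and Pythagoras' theorem, gives

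$$1-\widetilde\mu_k^2\ \ge\ \frac{\langle a_k,d_k\rangle^2}{\|d_k\|^2}\ \ge\ \frac{\sigma^2\|z_k\|^2}{\|z_k\|^2-\|z_{k+1}\|^2}. \tag{3.3}$$

Solving for $\|z_{k+1}\|^2$ gives both estimates. Each factor is at most $1-\sigma^2<1$, so the convergence is linear. $\square$

**Remark 1.** The same relations show by induction that Algorithm 1 never divides by zero. Suppose that $x_k\ne x_*$ has been computed, with $k\ge1$. Then $z_k$ is orthogonal to $a_{k-1}$ by (3.2) for the preceding step, but not to $a_k$ by (3.1). Hence $a_k\ne\pm a_{k-1}$ and $\widetilde\mu_k^2<1$.

**Remark 2.** The earlier proofs first establish, in their respective settings, the identity

$$\|z_k\|^2-\|z_{k+1}\|^2=\frac{\langle a_k,z_k\rangle^2}{1-\widetilde\mu_k^2}. \tag{3.4}$$

- Jin and Li [5] expand $\|z_{k+1}\|^2$ and evaluate the coefficient $\widetilde\beta_k-\widetilde v_k^TA\widetilde y_k$. They verify $s_k^{(j_{k_2})}=0$ separately for $k=1$ and $k\ge2$, substitute, and then treat $k=0$.
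- The inertial proofs [8, Lemmas 4.1 and 4.2] and [9, Theorem 2.4] expand the squared error as a quadratic in the inertial parameter and insert its explicit value.
- The shortest earlier route known to us is the oblique line search of [6, Section 3.1 and Remark 4]. It introduces the direction $e_{j_{k_1}}-\widetilde\mu_ke_{j_{k_2}}$, evaluates the numerator and denominator of the step size, and removes one term by a recursion. To apply it to Algorithm 1, one must also identify the two updates, for instance through the projection description in [9, Section 2.2].

Once the projection description is available, our proof needs only (3.3), with no further direction, step size or expansion of a square. It also loses nothing. Since $a_k\in\operatorname{span}\{a_{k-1},d_k\}$, the first inequality in (3.3) is an equality, which recovers (3.4).

**Remark 3.** Because (3.3) uses no formula for the step, it applies to any number of active columns. Suppose that step $k$ subtracts from $z_k$ its orthogonal projection onto a span $V_k$ of columns that includes the greedy column $a_k$. Then $d_k\perp V_{k-1}\cap V_k$. Hence the second estimate of Theorem 1 holds with $\widetilde\mu_k$ replaced by $\langle a_k,c\rangle$, for any unit vector $c\in V_{k-1}\cap V_k$. Keeping all previously selected columns gives the setting of [10].

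## 4. Numerical example

The factors in Theorem 1 can be found exactly when all pairs of columns are equally coherent. Let $n$ be even, let $0\le\delta<1$, and let $\mathbf 1\in\mathbb R^n$ be the vector of ones. Take

$$A=\begin{pmatrix}\sqrt{1-\delta}\,I_n\\ \sqrt\delta\,\mathbf 1^T\end{pmatrix},\qquad A^TA=(1-\delta)I_n+\delta\mathbf 1\mathbf 1^T.$$

Then $\sigma_{\min}(A)^2=1-\delta$. If $u$ has $n/2$ entries equal to $1$ and $n/2$ entries equal to $-1$, then $\|Au\|^2=n(1-\delta)$ and $\|A^TAu\|_\infty=1-\delta$. So the lower bound in (2.1) is attained, and $\sigma^2=(1-\delta)/n$.

The factor for the initial one-column step is $1-(1-\delta)/n$. It is attained when $x_*-x_0=u$, and it tends to $1$ as $\delta\to1$. At every later step $\widetilde\mu_k=\delta$, and the factor is

$$1-\frac{1}{n(1+\delta)}<1-\frac1{2n}.$$

Thus the bound for the two-column steps stays away from $1$, however coherent the columns are. This is consistent with the experiments on random matrices in [5, Table 1]. There the GDSCD iteration counts stay between 377 and 389 while the minimal coherence rises from 0.9951 to 0.9997.

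## 5. Conclusions

We have reproved the convergence theorem of the GDSCD method with its original constants. Consecutive iterations share a column, which forces the step to be orthogonal to that column. Bessel's inequality for the new column then gives the convergence factor directly.
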